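# The Sample Complexity of Flow Maximization for Correlated Filters on Dedicated Processors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much of a data stream must be sampled before it can be routed efficiently through parallel filters. There is one conjunctive query over $n$ arbitrarily correlated filters, and each filter has its own processor. The smallest processor capacity is 1 and the total capacity is $B$. Liu, Parthasarathy, Ranganathan and Yang (PODS 2008) reduced this flow maximization problem to min-cost filter ordering. For polynomially bounded capacities, they obtain a $4(1+\tau)$-approximation from $n^{\Omega(1/\tau)}$ sampled items.

We determine the worst-case trade-off between the number of independent samples and the approximation ratio. For every ratio $\rho$ with $1<\rho\le\ln n-O(1)$, the number of samples that is necessary and sufficient is
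$$\Theta\left(\frac{nB}{(e^{\rho-1}-1)^2}\right).$$
At ratio $\ln n+O(1)$, no samples are needed. The lower bound holds for algorithms of unlimited running time. The upper bound is attained in time polynomial in the input and the sample when $\rho$ is at least a fixed constant above 4.

On identical processors, the best ratio from $1\le s\le n^2$ samples is therefore $\ln(n/\sqrt s)\pm O(1)$. For min-cost ordering with unit costs it is $\Omega(n/\sqrt s)$. Thus, when samples are scarce, flow maximization on dedicated processors has an exponentially better ratio than the problem to which it was reduced.

**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Filter ordering, Flow maximization, Sample complexity, Lower bounds

## 1. INTRODUCTION

We study the evaluation of a conjunction of $n$ boolean filters on a data stream. Each filter runs on a dedicated processor of limited capacity. An item visits the filters one at a time and leaves as soon as one of them rejects it. An *evaluation plan* spreads the items over different filter orders, and we want the plan that sustains the largest input flow. The best plan depends on the joint distribution of the filter outcomes, which has to be learned from sampled items.

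Liu, Parthasarathy, Ranganathan and Yang [14] gave a generic algorithm, VCV, for problems of this kind. It converts a $\gamma$-approximation for single-processor min-cost ordering into a $\gamma(1+\tau)$-approximation for flow maximization. For one query with correlated filters this gives ratio $4(1+\tau)$. VCV assumes that the capacities lie between 1 and $n^{\lambda_0}$. It draws $n^h$ samples in each iteration, where $h\ge 12+\lambda_0$ and $h=\Omega(1/\tau)$. Its authors expected that a tighter analysis would make it considerably faster. We ask how far the sampling can be reduced by *any* algorithm, and what ratio remains possible with fewer samples.

Normalize the smallest capacity to 1, and let $B$ be the total capacity. Let $\rho^*(n,B,s)$ be the best ratio that can be guaranteed with probability $2/3$ from $s$ independent samples. *Our main result (Theorem 13) determines this function for a single query on dedicated processors:*
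$$\rho^*(n,B,s)=\begin{cases}\ln\min\{n,\sqrt{nB/s}\}\pm O(1)&\text{if }0\le s\le nB,\\[2pt] 1+\Theta\big(\sqrt{nB/s}\big)&\text{if }s\ge nB.\end{cases}$$
The error in the first line is additive. This precision is what fixes the sample complexity to within a constant factor. There are three consequences.

(i) Every constant ratio requires $\Omega(nB)$ samples, and $O(nB/\tau^2)$ samples suffice for ratio $4(1+\tau)$ in polynomial time. Under the capacity assumption of [14], the exponent $h$ can thus be replaced by $2+\lambda_0$, and by nothing smaller.

(ii) Without a bound on the capacities, sampling is nearly useless in the worst case. With $B/n$ samples the ratio is still at least $\ln n-30$, while a plan that looks only at the capacities achieves $\ln n+11$.

(iii) Going through min-cost ordering can be exponentially wasteful. On identical processors, $n$ samples give ratio $\frac12\ln n+O(1)$. The same number of samples gives only $\gamma=\Omega(\sqrt n)$ for min-cost ordering with unit costs (Proposition 14).

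The upper bound for $s\le nB$ comes from a new algorithm, Capacity Clocks (CC), which uses no min-cost subroutine. Section 7 shows that logarithmic ratios from so few samples are impossible if the filters share a processor, or if there are two correlated queries. Our results are asymptotic: the constants are explicit but large.

### 1.1 Related Work

Kodialam [13] and Condon *et al.* [6] solved flow maximization exactly for one query with independent filters of known selectivities. Later work added precedence constraints [7] and $k$-of-$n$ queries [11]. Hellerstein, Lidbetter and Pirutinsky [10] placed the reduction of [14] in the setting of zero-sum games with approximate best responses. They assume that payoffs can be computed exactly, so sampling does not arise there.

With correlated filters, min-cost ordering is the min-sum (or pipelined) set cover problem. The greedy algorithm is a 4-approximation [1, 9, 15], and improving on 4 is NP-hard [9]. Learning a min-cost order from samples was studied in [12] and, for the correlated Pandora's box problem, in [5, 3]. These papers show that polynomially many samples suffice. Our $O(nB/\tau^2)$ bound (Lemma 10) is a routine uniform convergence argument of the same type. The new contributions are the two lower bounds and the algorithm for $s\le nB$, where uniform convergence fails. We know of no earlier published sample lower bound for flow maximization.

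We borrow several tools. Ordering by Poisson arrivals, and analyzing the order through a logarithmic kernel and Jensen's inequality, come from the min-sum roundings of Bansal *et al.* [2] and Bansal, Huang and Zhu [3]. Our sample-free plan is similar in spirit to the random coloring algorithm for the domatic number [8]. Instances with many weighted scales appear in the hardness proof of [9]. Our second lower bound uses Assouad's method [17]. The two-query example adapts an observation of Chawla *et al.* [5], that some outcomes can encode an unlearnable pointer to another.

## 2. PRELIMINARIES

### 2.1 Problem Formulation

The filters are $[n]=\{1,\dots,n\}$, where $n\ge8$. Filter $j$ can evaluate $b(j)$ items per second. We write $b(J)=\sum_{j\in J}b(j)$ and assume that $\min_j b(j)=1$ and $b([n])=B$. An item is identified with the set $Z\subseteq[n]$ of filters that reject it. The set $Z$ is drawn from an arbitrary distribution $D$.

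A plan must find a rejecting filter if there is one, and must evaluate all the filters otherwise. Every outcome before the first rejection is *true*, and nothing needs to be evaluated after it. A plan $\mathcal P$ may therefore be taken to be a distribution over permutations of $[n]$. Let $A(\mathcal P,j)$ be the probability that $j$ is evaluated, that is, that no member of $Z$ precedes $j$.

DEFINITION 1. *The congestion of $\mathcal P$ is $c(\mathcal P)=\max_j A(\mathcal P,j)/b(j)$, and its flow is $1/c(\mathcal P)$. The largest flow of any plan is denoted by $r$. The ratio of $\mathcal P$ is $r\cdot c(\mathcal P)$.*

Every item is evaluated at least once. Hence $c(\mathcal P)\ge1/B$ and $r\le B$.

DEFINITION 2. *An $s$-sample algorithm receives the capacities and $s$ independent draws from $D$, and outputs a plan. It may be randomized. It achieves ratio $\rho$ if, on every instance with parameters $n$ and $B$, its plan has ratio at most $\rho$ with probability at least $2/3$. The infimum of the achievable ratios is $\rho^*(n,B,s)$.*

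Each sample reveals the outcomes of all $n$ filters. Our lower bounds thus also cover algorithms such as VCV that see only some of the outcomes. We put
$$\kappa_s=\min\{n,\sqrt{nB/s}\},\qquad \kappa_0=n.$$

### 2.2 Clock Formulation

A *clock plan* gives each filter a nondecreasing, right-continuous function $H_j:[0,\infty)\to[0,\infty)$ with $H_j(0)=0$. Our functions are piecewise linear with finitely many jumps. For each item, the plan draws independent exponential variables $\xi_j$ of mean 1 and sets
$$T_j=\min\big\{1/b(j),\ \inf\{t:H_j(t)\ge\xi_j\}\big\}.$$
It then orders the filters by increasing $T_j$, breaking ties by index. The times are virtual and serve only to generate the order. We call $1/b(j)$ the *deadline* of $j$. The *survival function* of the plan is
$$S(t)=\mathbf E_Z\exp\Big(-\sum_{k\in Z}H_k(t-)\Big),$$
where $H_k(t-)$ is the left limit at $t$.

## 3. OUR APPROACH IN BRIEF

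The proofs rest on four observations. The first is that the capacities already say a great deal about the optimal plan, since that plan must fit within them. If $H_j(t)=b(j)t$, then for *every* distribution $D$ the flow surviving at time $t$ is at most about $1/t$. Filter $j$ then receives flow about $b(j)\int dt/t$. In other words, it pays one unit of ratio for each factor of $e$ in time during which its clock runs.

The second observation is that samples let us start the clocks later. At small times the surviving flow is large and is well represented in the sample. There we can replace the running clocks by learned jumps, whose total cost over all scales is constant. Only a window of length $\ln\kappa_s$, on a logarithmic time axis, must be handled blindly.

The third observation is that two sources of loss can be avoided. We add a small blind jump at every learned scale. This suppresses the items with large $b(Z)$, which would otherwise dominate the sampling error. Mixing learned and blind clocks still inflates the surviving flow by a factor of $3/2$. The running clocks exposed to this inflation belong to the faster filters, and we shorten their windows by exactly enough to cancel it.

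The fourth observation gives the main lower bound. Suppose that rare items are rejected by hidden disjoint blocks of filters, of many different sizes. An informed plan tests one member of each block, largest block first, so each filter serves only one scale. An algorithm that has not seen a block must search for it among all the unrevealed filters. These filters then pay for every scale.

## 4. CC ALGORITHM

When there are no samples, CC outputs the clock plan
$$H_j(t)=b(j)\,t\cdot\mathbf 1\big[t\ge 1/(n\,b(j))\big].\tag{1}$$

Otherwise CC takes a parameter $\kappa$ with $100\le\kappa\le n$, and samples $Z^1,\dots,Z^s$ with $s\ge10^{14}\,nB/\kappa^2$. Define
$$\theta_j=\frac1{\kappa\, b(j)^{2/3}},\qquad t_i=\frac{e^{-i/10}}{\kappa},\qquad\eta_i=e^{-i/80}\qquad(0\le i\le I),$$
where $I\ge0$ is the least integer with $t_I\le1/B$. The clock of filter $j$ starts running at time $\theta_j$. Let $L_i=\{j:\theta_j>t_i\}$ be the set of filters whose clocks have not started by time $t_i$. Each $j\in L_i$ has $b(j)<e^{3i/20}$, so
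$$t_i\sqrt{b(L_i)}\le e^{-i/40}\sqrt n/\kappa.\tag{2}$$

The algorithm learns a jump $x_{ij}$ for filter $j$ at time $t_i$. The jumps range over the polytope
$$X=\Big\{x\ge0:\ x_{ij}=0\text{ for }j\notin L_i,\quad\sum_i x_{ij}/t_i\le440\,b(j)\text{ for all }j\Big\}.$$
To measure the quality of $x$, put
$$w_i(Z)=\exp\big(-t_i\,b(Z\setminus L_i)-\eta_it_i\,b(Z)\big),\qquad g_i(x,Z)=w_i(Z)\exp\Big(-\sum_{j\in Z}x_{ij}\Big).$$
Let $G_i(x)=\mathbf E_Z\,g_i(x,Z)$, and let $\hat G_i(x)$ be the average of $g_i(x,\cdot)$ over the sample.

**Algorithm 1** CC

1. Find $\hat x\in X$ that minimizes $\max_i t_i\hat G_i(x)$ to within an additive $1/(100B)$.
2. Return the clock plan
$$H_j(t)=b(j)\,t\cdot\mathbf 1[t\ge\theta_j]+\sum_{i:\,t_i\le t}\big(\hat x_{ij}+\eta_it_i\,b(j)\big).$$

Step 1 minimizes an explicit convex function over an explicit polytope with $O(n\log B)$ variables. The ellipsoid method does this in time polynomial in $n$, $s$ and the encoding length of the capacities. The algorithm does not need to know $r$.

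## 5. ANALYSIS OF CC

We use two standard tools. The first is Bernstein's inequality [4]. The second combines symmetrization and contraction [16, Lemmas 26.2 and 26.9].

FACT 3. *(i) If $\hat p$ is the mean of $s$ independent Bernoulli variables of mean $p$, then*
$$\Pr[|\hat p-p|\ge\epsilon]\le2\exp\big(-s\epsilon^2/(2p+2\epsilon/3)\big).$$
*(ii) Let $y(x,Z)$ be bounded and real, and let each $f_Z:\mathbb R\to\mathbb R$ be 1-Lipschitz. With independent uniform signs $\sigma_k$,*
$$\mathbf E\sup_x\Big[\mathbf E_Zf_Z(y(x,Z))-\frac1s\sum_{k=1}^sf_{Z^k}(y(x,Z^k))\Big]\le\frac2s\,\mathbf E\sup_x\sum_{k=1}^s\sigma_k\,y(x,Z^k).$$

We first bound the loads of a clock plan in terms of its survival function.

LEMMA 4. *For every clock plan and every $j$,*
$$A(\mathcal P,j)\le S(1/b(j))+\int_{(0,1/b(j))}S(t)\,dH_j(t).$$

PROOF. Fix $Z$. Given $T_j=t$, filter $j$ is evaluated only if $T_k\ge t$ for all $k\in Z\setminus\{j\}$. This has probability at most $\exp(-\sum_{k\in Z\setminus\{j\}}H_k(t-))$.

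Before the deadline, $T_j$ has distribution function $1-e^{-H_j(t)}$. Its law there is at most $e^{-H_j(t-)}dH_j(t)$; at a jump of size $a$, this uses $1-e^{-a}\le a$. At the deadline $t=1/b(j)$, it has an atom of mass $e^{-H_j(t-)}$. In both cases the product of the two exponential factors is at most $\exp(-\sum_{k\in Z}H_k(t-))$. Integrate over $t$ and average over $Z$. □

Fix an optimal plan, and let $\pi$ be a permutation drawn from it. Let
$$q_j(\pi)=r\cdot\Pr_Z[\text{no member of }Z\text{ precedes }j\text{ in }\pi]$$
be the flow that reaches $j$ under $\pi$. Feasibility says that $\mathbf E_\pi q_j\le b(j)$. The next lemma contains everything we use about $D$.

LEMMA 5. *We have $r\Pr[Z=\emptyset]\le1$. Further, let $h,h_1,\dots,h_n:[0,\infty)\to[0,\infty)$ be such that $h$ is nondecreasing and $h_j\ge h$ for all $j$. Then*
$$r\,\mathbf E_Z\Big[\mathbf 1_{Z\ne\emptyset}\exp\Big(-\sum_{j\in Z}\mathbf E_\pi h_j(q_j)\Big)\Big]\le\int_0^\infty e^{-h(u)}\,du.$$

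PROOF. An item with $Z=\emptyset$ visits a filter of capacity 1, which gives the first claim.

By Jensen's inequality it suffices to prove the second claim for a fixed $\pi$. Rename the filters so that $\pi=(1,\dots,n)$, and put $q_{n+1}=r\Pr[Z=\emptyset]$. The items first rejected by $j$ carry flow $q_j-q_{j+1}\ge0$. Their contribution to the left side is at most
$$(q_j-q_{j+1})\,e^{-h(q_j)}\le\int_{q_{j+1}}^{q_j}e^{-h(u)}\,du.$$
Sum over $j$. □

Taking $h_j(u)=h(u)=\lambda u$ gives, for every $\lambda>0$,
$$r\,\mathbf E_Z\big[\mathbf 1_{Z\neq\emptyset}\,e^{-\lambda b(Z)}\big]\le1/\lambda.\tag{3}$$

LEMMA 6. *The plan (1) has ratio at most $\ln n+11$ on every instance.*

PROOF. Let $\Lambda(t)=\sum_k b(k)\,t\cdot\mathbf 1[t\le1/(nb(k))]$. Then $0\le\Lambda(t)\le1$ and $\int_0^\infty\Lambda(t)\,dt/t=1$. Also, $\sum_{k\in Z}H_k(t-)\ge t\,b(Z)-\Lambda(t)$. By Lemma 5 and (3),
$$rS(t)\le1+\frac{e^{\Lambda(t)}}t\le1+\frac{1+2\Lambda(t)}t.$$
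This is at most $4/t$ for $t\le1$.

Now apply Lemma 4. The deadline and the single jump of $H_j$ each contribute at most 4 to $rA(\mathcal P,j)/b(j)$. The linear part contributes at most
$$\int_{1/(nb(j))}^{1/b(j)}\Big(1+\frac{1+2\Lambda(t)}t\Big)dt\le\ln n+3.\qquad\square$$

We turn to Algorithm 1, and show first that $X$ contains a good point.

LEMMA 7. *There is an $x^*\in X$ with $r\,t_iG_i(x^*)\le1.11$ for all $i$.*

PROOF. Let $\psi(v)=2\max\{0,\ln(20v)\}$, with $\psi(0)=0$. Note that $\int_0^\infty e^{-\psi(v)}dv=1/10$. Set $x^*_{ij}=\mathbf E_\pi\psi(t_iq_j)$ for $j\in L_i$, and $x^*_{ij}=0$ otherwise.

For $q>0$, the numbers $u_i=\ln(20t_iq)$ are spaced $1/10$ apart. The function $ue^{-u}$ is unimodal on $[0,\infty)$, with integral 1 and maximum $1/e$. Hence
$$\sum_i\frac{\psi(t_iq)}{t_i}=40q\sum_{i:\,u_i>0}u_ie^{-u_i}\le40q\,(10+1/e)\le440q.$$
Since $\mathbf E_\pi q_j\le b(j)$, it follows that $x^*\in X$.

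Fix $i$. Let $h_j(u)=\psi(t_iu)$ for $j\in L_i$, and $h_j(u)=t_iu$ otherwise. Then $g_i(x^*,Z)\le\exp(-\sum_{j\in Z}\mathbf E_\pi h_j(q_j))$. Lemma 5, with $h(u)=\min\{t_iu,\psi(t_iu)\}$, gives
$$rG_i(x^*)\le1+\int_0^\infty\big(e^{-t_iu}+e^{-\psi(t_iu)}\big)du=1+\frac{1.1}{t_i}.$$
Finally, $t_i\le1/100$. □

LEMMA 8. *Let $\Delta_i=\sup_{x\in X}|G_i(x)-\hat G_i(x)|$. With probability at least $2/3$, we have $r\,t_i\Delta_i\le0.1$ for all $i$.*

PROOF. Put $\delta=\sqrt{nB/s}/\kappa\le10^{-7}$. Fix $i$, and write $w=w_i$ and $\lambda=\eta_it_i\le1$. Then $0<w(Z)\le e^{-\lambda b(Z)}$. Lemma 5, (3) and the inequality $ve^{-\lambda v}\le1/\lambda$ give
$$\mathbf E[w^2]\le\frac2{r\lambda},\qquad\mathbf E[w^2\,b(Z)]\le\frac1{r\lambda^2}.\tag{4}$$
Write $g_i(x,Z)=w(Z)-f_Z(y(x,Z))$, where
$$y(x,Z)=w(Z)\sum_{j\in Z}x_{ij},\qquad f_Z(y)=w(Z)\big(1-e^{-\max\{y,0\}/w(Z)}\big).$$
Each $f_Z$ is 1-Lipschitz. We bound the sampling errors of the two terms separately.

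By (4), the expected absolute error in the term $w(Z)$ is at most $\sqrt{2/(r\lambda s)}$. Multiplied by $rt_i$, this is
$$\sqrt{\frac{2rt_i}{\eta_is}}\le2\delta e^{-i/80},$$
where we used $r\le B$ and $\kappa\le n$.

For the second term, apply Fact 3(ii) to $f_Z$ and to $-f_Z$. We have $0\le x_{ij}\le440\,t_ib(j)$, and $x_{ij}=0$ outside $L_i$. So the expected supremum of the error in either direction is at most
$$\begin{aligned}
\frac2s\sum_{j\in L_i}440\,t_ib(j)\ \mathbf E\Big|\sum_k\sigma_kw(Z^k)\mathbf 1_{j\in Z^k}\Big|
&\le\frac{880\,t_i}{\sqrt s}\sum_{j\in L_i}b(j)\sqrt{\mathbf E[w^2\mathbf 1_{j\in Z}]}\\
&\le\frac{880\,t_i}{\sqrt s}\sqrt{b(L_i)\,\mathbf E[w^2b(Z)]}&&\{\text{Cauchy–Schwarz}\}\\
&\le\frac{880}{\eta_i}\sqrt{\frac{b(L_i)}{rs}}&&\{\text{by (4)}\}.
\end{aligned}$$
By (2) and $r\le B$, this bound multiplied by $rt_i$ is at most $880\,\delta e^{-i/80}$. Both one-sided suprema are nonnegative, because the term vanishes at $x=0\in X$. Their sum therefore bounds the supremum of the absolute error.

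Altogether,
$$\mathbf E\sum_i r\,t_i\Delta_i\le1762\,\delta\sum_{i\ge0}e^{-i/80}\le1762\cdot81\,\delta<0.015.$$
Markov's inequality finishes the proof. □

THEOREM 9. *Let $100\le\kappa\le n$ and $s\ge10^{14}nB/\kappa^2$. With probability at least $2/3$, CC returns a plan of ratio at most $\ln\kappa+800$.*

PROOF. Assume the event of Lemma 8. By Lemma 7, the accuracy of Step 1 and $r\le B$, every $i$ satisfies
$$r\,t_iG_i(\hat x)\le1.11+0.1+0.01+0.1=1.32.$$
We claim that
$$rS(t)\le\frac3{2t}\quad(t\le1/\kappa),\qquad\qquad rS(t)\le1+\frac1t\quad(t>1/\kappa).\tag{5}$$
If $t\le t_I$, then $rS(t)\le B\le1/t$. If $t_i<t\le t_{i-1}$ for some $1\le i\le I$, then $S(t)\le G_i(\hat x)$ by the definition of the clocks, so $rS(t)\le1.32\,e^{0.1}/t\le3/(2t)$. If $t>1/\kappa$, then every clock is running, and Lemma 5 and (3) apply. This proves (5). In particular, $rS(t)\le2/t$ for all $t\le1$.

We now bound $rA(\mathcal P,j)/b(j)$ by Lemma 4. The deadline and the jump at $\theta_j$ each contribute at most 2. The jumps at the times $t_i$ contribute at most
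$$\frac32\sum_i\Big(\frac{\hat x_{ij}}{t_i\,b(j)}+\eta_i\Big)\le\frac32(440+81)<782.$$
The linear part contributes the integral of $rS(t)$ over the interval $(\theta_j,1/b(j))$. If $b(j)\le\kappa$, this is at most
$$\frac32\ln\big(b(j)^{2/3}\big)+\ln\frac\kappa{b(j)}+1=\ln\kappa+1.$$
If $b(j)>\kappa$, the interval lies below $1/\kappa$. Either it is empty, or the ratio of its endpoints is $\kappa\,b(j)^{-1/3}<\kappa^{2/3}$. The integral is then at most $\ln\kappa$. Adding the contributions proves the theorem. □

With more than $nB$ samples, we can simply optimize on the sample.

LEMMA 10. *Let $0<\tau\le1/4$ and $s\ge9nB/\tau^2$. With probability at least $2/3$, every plan of ratio $\gamma$ for the empirical distribution has ratio at most $\gamma(1+8\tau)$ for $D$.*

PROOF. For $J\subseteq[n]$, let $p(J)=\Pr[Z\cap J=\emptyset]$. Hats denote empirical values. By Fact 3(i), the bound $|\hat p(J)-p(J)|\le\tau(p(J)+1/B)$ fails with probability at most $2e^{-s\tau^2/(3B)}\le2e^{-3n}$. So it holds for all $2^n$ sets with probability at least $2/3$.

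Each $A(\mathcal P,j)$ is an average of values $p(J)$, and $b(j)\ge1$. Hence every plan satisfies
$$|\hat c(\mathcal P)-c(\mathcal P)|\le\tau\big(c(\mathcal P)+1/B\big)\le2\tau\,c(\mathcal P).$$
The lemma follows from $(1+2\tau)/(1-2\tau)\le1+8\tau$. □

With unlimited time we may take $\gamma=1$. Loads on the empirical distribution can be computed exactly. The greedy 4-approximation [15], combined with the reduction of [14] in the form given in [10], therefore yields $\gamma=4+\epsilon$ in polynomial time for any fixed $\epsilon>0$.

## 6. LOWER BOUNDS

Both constructions use the same capacities. A set $U$ of $N=\lfloor n/2\rfloor$ filters has capacity 1 each. The remaining filters form the set $\Gamma$ of *gates*, and share the total capacity $R=B-N$ equally. Note that $R\ge B/2$ and $R\ge N$. When $B=n$, all processors are identical.

In each proof we draw the instance at random. A probability bound for the random instance then holds for some fixed instance, by averaging.

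### 6.1 Hidden Blocks

THEOREM 11. *For every $s\ge0$ and every $s$-sample algorithm, there is an instance on which its plan has ratio at least $\ln\kappa_s-30$ with probability greater than $2/3$.*

PROOF. We may assume that $\kappa_s\ge48$, since every ratio is at least 1.

*The instance.* Define
$$k_0=\max\big\{1,\lceil\sqrt{sN/R}\,\rceil\big\},\qquad F_k=\frac{Nk_0}{8k^2},\qquad f_k=F_k-F_{k+1},\qquad z_k=\lceil F_k\rceil.$$
Then $F_{k_0}\ge\min\{N,\sqrt{NR/s}\}/16\ge\kappa_s/48\ge1$. Let $k_1$ be the largest $k$ with $F_k\ge1$. From now on $k$ ranges over $k_0,\dots,k_1$. We have
$$\frac{f_k}{z_k}\le\frac{f_k}{F_k}\le\min\Big\{\frac2k,\frac34\Big\},\qquad\sum_kz_k\le2\sum_kF_k\le\frac N2.\tag{6}$$
Choose uniformly random disjoint *blocks* $Z_k\subseteq U$ with $|Z_k|=z_k$. An item has $Z=Z_k$ with probability $f_k/R$, and $Z=\Gamma$ with the remaining probability. This is a distribution, because $\sum_kf_k\le F_{k_0}\le R$.

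*The optimal flow is at least $R$.* First evaluate one gate, chosen with probability proportional to its capacity. Then evaluate one uniformly random member of each of $Z_{k_0},\dots,Z_{k_1}$, in this order. No item survives these steps. At input flow $R$, each gate is exactly saturated. The flow reaching block $k$ is $\sum_{l\ge k}f_l\le F_k\le z_k$, and it is shared equally by $z_k$ filters.

*Searching for unseen blocks.* Call a block *seen* if it occurs in the sample. Condition on the sample, on which block each sampled item came from, and on the coins of the algorithm. This fixes the plan $\mathcal P$. Let $U'$ be $U$ with the seen blocks removed, and let $N'=|U'|$. The unseen blocks are uniformly random disjoint subsets of $U'$.

For a permutation $\pi$, let $\mathrm{pos}_k(\pi)$ be the rank, among the filters of $U'$, of the first member of $Z_k$. An item with $Z=Z_k$ is evaluated by exactly that many filters of $U'$. Put
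$$Y_\pi=\sum_{k\text{ unseen}}f_k\,\frac{\mathrm{pos}_k(\pi)}{N'+1},\qquad Y=\mathbf E_{\pi\sim\mathcal P}\,Y_\pi.$$
The ratio of $\mathcal P$ is at least $R$ times the average of $A(\mathcal P,j)$ over $U'$, which is at least $Y$.

For a fixed $\pi$, the ranks of the unseen blocks can be generated as follows. Draw $N'$ independent uniform numbers in $[0,1]$, reserve fixed disjoint groups of sizes $z_k$, and take the ranks of the numbers in each group. Let $V_k$ be the minimum of group $k$. The $V_k$ are independent, with mean $1/(z_k+1)$ and variance at most $1/z_k^2$. Ranks are independent of order statistics, so
$$\mathbf E[V_k\mid\text{ranks}]=\frac{\mathrm{pos}_k}{N'+1}.$$
Thus $Y_\pi$ is distributed as a conditional expectation of $\sum_{k\text{ unseen}}f_kV_k$. Its mean is
$$W=\sum_{k\text{ unseen}}\frac{f_k}{z_k+1},$$
and by (6) its variance is at most $\sum_k4/k^2<7$. By convexity, $Y$ also has mean $W$ and variance less than 7. Chebyshev's inequality gives $\Pr[Y\le W-7]\le1/7$.

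*The size of $W$.* Let $d_k=f_k/(F_k+2)$, so that $d_k\le f_k/(z_k+1)$ and $1-d_k=(F_{k+1}+2)/(F_k+2)$. For $0\le d\le3/4$ we have $d\ge-\ln(1-d)-2d^2$. By (6) and telescoping,
$$\sum_k\frac{f_k}{z_k+1}\ge\ln\frac{F_{k_0}+2}{F_{k_1+1}+2}-14\ge\ln\frac{\kappa_s}{144}-14\ge\ln\kappa_s-19.$$
Block $k$ is seen with probability at most
$$\frac{sf_k}R\le\frac{sN}R\cdot\frac{k_0}{4k^3}\le\frac{k_0^3}{4k^3}.$$
The expected contribution of the seen blocks to $\sum_k f_k/(z_k+1)$ is therefore at most
$$\frac{k_0^3}2\sum_{k\ge k_0}k^{-4}\le\frac12\Big(\frac1{k_0}+\frac13\Big)\le\frac23.$$
This contribution exceeds 4 with probability at most $1/6$. Hence $Y\ge\ln\kappa_s-30$ with probability at least $1-1/7-1/6>2/3$. □

### 6.2 Hidden Pairs

THEOREM 12. *For every $s\ge nB$ and every $s$-sample algorithm, there is an instance on which its plan has ratio at least $1+10^{-6}\sqrt{nB/s}$ with probability greater than $1/3$.*

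PROOF. *The instance.* Set
$$m=\lfloor N/4\rfloor\ge\frac n{16},\qquad\tau=\frac1{30}\sqrt{\frac{Rm}s}\le\frac1{30},\qquad u=\frac1{2Rm}.$$
Form $m$ disjoint *gadgets* of four filters each in $U$. Each gadget has its own independent uniform sign $\sigma$. Its six pairs of filters have the following weights:

- $\{1,2\}$ and $\{3,4\}$ have weight $1+\tau\sigma$;
- $\{1,3\}$ and $\{2,4\}$ have weight $1-\tau\sigma$;
- $\{1,4\}$ and $\{2,3\}$ have weight 2.

A pair of weight $w$ occurs as $Z$ with probability $wu$. These probabilities sum to $4/R\le1$. With the remaining probability, $Z=\Gamma$.

For a permutation $\pi$, let $K_\pi(k)$ be the total weight of the pairs met by its first $k$ gadget filters. Put
$$\Phi(\pi)=\sum_{k=0}^{4m-1}\big(8m-K_\pi(k)\big).$$
The expected number of gadget filters evaluated under $\pi$ is at least $u\Phi(\pi)$. Hence $c(\mathcal P)\ge u\,\mathbf E_{\pi\sim\mathcal P}\Phi(\pi)/(4m)$.

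*The optimum.* The first $0,1,2,3,4$ filters of a gadget meet weight $0,4,8-w,8,8$ respectively, where $w$ is the weight of the pair formed by the first two. Call the gadget *right* for $\pi$ if $w=1-\tau$, and *wrong* otherwise. A wrong gadget has $w\ge1+\tau$.

The successive gains in a right gadget are $4,\ 3+\tau,\ 1-\tau,\ 0$, which decrease. So $K_\pi\le K^*$, where $K^*(0)=0$ and $K^*$ has these four slopes on consecutive intervals of length $m$. The value of $\Phi$ corresponding to $K^*$ is
$$\Phi^*=(9-\tau)m^2+4m\in[8m^2,13m^2].$$

Consider the following informed plan. It evaluates one gate, chosen in proportion to capacity. It then makes four passes over the gadgets in a uniformly random order, and uses a uniformly random right order inside each gadget. The gadgets are isomorphic, and the weight-preserving symmetries of each act transitively on its filters. So every gadget filter is evaluated with probability $u\Phi^*/(4m)\ge1/R$. Each gate has congestion $1/R$. Consequently, every plan $\mathcal P$ has ratio at least $\mathbf E_{\pi\sim\mathcal P}\Phi(\pi)/\Phi^*$.

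*The cost of wrong gadgets.* Suppose that $\nu$ gadgets are wrong for $\pi$. The first $a$ filters of a gadget meet weight at most $(3-\tau)a+1+3\tau$ if the gadget is right, and at most $(3-\tau)a+1+\tau$ if it is wrong. For $0\le d\le\nu$, this gives
$$K_\pi(2m-d)\le(7+\tau)m-(3-\tau)d-2\tau\nu=K^*(2m-d)-2\tau(\nu-d).$$
Summing over $d$ yields $\Phi(\pi)\ge\Phi^*+\tau\nu^2$. Let $\bar\nu$ be the mean of $\nu$ over $\pi\sim\mathcal P$. By Jensen's inequality, the ratio of $\mathcal P$ is at least $1+\tau\bar\nu^2/(13m^2)$.

*Many gadgets are wrong.* Take two instances that differ in one sign. The $\chi^2$-divergence between their item distributions is at most
$$\frac{4(2\tau u)^2}{(1-\tau)u}\le\frac{16\tau^2}{Rm}.$$
The Kullback–Leibler divergence between their samples is therefore at most $16/900$. By Pinsker's inequality [17], the total variation distance is below $0.1$. So every guess of that sign errs with probability at least $0.45$.

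One way to guess is to draw $\pi$ from the output plan, and to answer $+1$ exactly when the first two filters of the gadget form $\{1,3\}$ or $\{2,4\}$. This guess is correct whenever the gadget is right. It follows that $\mathbf E\bar\nu\ge0.45m$.

Since $\bar\nu\le m$, we have $\bar\nu\ge m/10$ with probability at least $0.35/0.9>1/3$. In that event the ratio is at least $1+\tau/1300$. Finally, $Rm\ge nB/32$ gives $\tau\ge\sqrt{nB/s}/170$. □

We can now combine the bounds.

THEOREM 13. *Consider one query on $n\ge8$ dedicated processors, with smallest capacity 1 and total capacity $B\ge n$. All implied constants below are absolute.*

*(i) For $0\le s\le nB$, we have $\ln\kappa_s-30\le\rho^*(n,B,s)\le\ln\kappa_s+817$.*

*(ii) For $s\ge nB$, we have $\rho^*(n,B,s)=1+\Theta(\sqrt{nB/s})$.*

*(iii) For $1<\rho\le\ln n-31$, the least number of samples with which ratio $\rho$ can be achieved is $\Theta\big(nB/(e^{\rho-1}-1)^2\big)$. For $\rho\ge\ln n+11$, it is zero.*

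PROOF. (i) The lower bound is Theorem 11. For the upper bound, put $\kappa=10^7\kappa_s$. Use Theorem 9 if $\kappa\le n$, and Lemma 6 otherwise.

(ii) The lower bound is Theorem 12. If $s\ge144nB$, use Lemma 10 with $\tau=3\sqrt{nB/s}$ and $\gamma=1$. Otherwise a constant ratio suffices, and (i) provides one from $\lfloor nB\rfloor$ of the samples.

(iii) The last claim is Lemma 6. For the upper bound with $\rho\le820$, use Lemma 10 with $\tau=\min\{\rho-1,1\}/8$ and $\gamma=1$. In this range, $\tau=\Theta(e^{\rho-1}-1)$. For $\rho>820$, use Theorem 9 with $\kappa=e^{\rho-800}\in[100,n]$.

For the lower bound, Theorem 11 gives $\ln\kappa_s\le\rho+30<\ln n$, so $s\ge nBe^{-2\rho-60}$. This suffices when $\rho-1\ge10^{-7}$. If $\rho-1<10^{-7}$, then $s\ge nB$, since otherwise we could pad the sample to size $\lceil nB\rceil$ and contradict Theorem 12. That theorem now gives $s\ge10^{-12}nB/(\rho-1)^2$. □

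Fix $\epsilon>0$. By Theorem 9 and the remark after Lemma 10, the upper bound in (iii) is attained in time polynomial in the input and the sample for all $\rho\ge4+\epsilon$, with a constant that depends on $\epsilon$. We do not determine whether ratios below 4 are possible in polynomial time on dedicated processors.

## 7. SHARED PROCESSORS AND MULTIPLE QUERIES

The model of [14] also allows filters to share processors, and allows several queries. We show that Theorem 13 extends in neither direction. If all filters have unit load on a single processor, flow maximization is min-cost ordering with unit costs.

PROPOSITION 14. *Let $1\le s\le n^2/100$. For min-cost ordering of one query with unit costs, no $s$-sample algorithm achieves a ratio below $n/(400\sqrt s)$.*

PROOF. Let $k=\lceil4\sqrt s\rceil\le5\sqrt s\le n/2$. Choose $k$ hidden filters uniformly at random from $\{2,\dots,n\}$. For each hidden $j$, let $Z=\{j\}$ with probability $1/k^2$. Otherwise let $Z=\{1\}$. Evaluating filter 1 and then the hidden filters costs at most 2 in expectation.

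The expected number of hidden filters seen in the sample is at most $s/k\le k/16$. So with probability at least $7/8$, at least $k/2$ of them are unseen. Condition on such a sample and on the plan. The unseen hidden filters are uniformly distributed among the $N'\ge n/2$ unrevealed filters of $\{2,\dots,n\}$.

Consider their average rank among these $N'$ filters, averaged also over the plan. It lies in $[0,N']$ and has mean at least $N'/2$. It is therefore at least $N'/10$ with probability at least $4/9$. In that event the cost is at least
$$\frac k2\cdot\frac1{k^2}\cdot\frac n{20}=\frac n{40k}.$$
This happens with probability at least $\frac78\cdot\frac49>\frac13$, and the ratio is then at least $n/(80k)$. □

With several queries, a plan is a distribution over adaptive evaluation trees. As in [14], it must evaluate a rejecting filter in each false query, and all the filters in each true query. On identical dedicated processors every plan has ratio at most $n$. Polynomially many samples improve on this by at most a logarithmic factor.

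PROPOSITION 15. *For two queries over $n$ correlated filters on identical dedicated processors, every ratio achieved by an $s$-sample algorithm is $\Omega(n/\log(n+s))$.*

PROOF. Let $N=\lfloor n/2\rfloor$, and let $k$ be the least integer with $2^k-1\ge100(s+n^2)$. We prove the bound $N/(20k)$, so we may assume that $k\le N$.

The second query consists of $N$ *targets*. The first consists of the other filters, split into $k$ groups of size at least $N/(2k)$. Let $h$ be a uniformly random map from nonempty sets of groups to targets. An item picks a uniformly random nonempty set $v$ of groups. It is rejected exactly by the filters in those groups and by the target $h(v)$.

An informed plan evaluates one random filter in each group. This reveals $v$ and falsifies the first query. The plan then evaluates $h(v)$. By Chebyshev's inequality and a union bound, the probability that some target receives more than a $2/N$ fraction of the items is at most $N^2/(2^k-1)\le0.01$. Outside this event, the optimal congestion is at most $2k/N$.

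At least a $0.99$ fraction of the sets $v$ do not occur in the sample. For each of them, $h(v)$ is uniform given the sample and the plan, so finding it takes at least $N/2$ target evaluations in expectation. The average evaluation probability of the targets thus lies in $[0,1]$ and has mean at least $0.495$. It is at least $0.1$ with probability at least $0.43$. Hence the ratio is at least $N/(20k)$ with probability at least $0.42>1/3$. □
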